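# HOW MUCH TRACKING LOSS MAY REMAIN? A SHARP LIMIT ON POLICY IMPROVEMENT UNDER IMPERFECT FITTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Follow-the-Improvement RL (FIRL) shows that a policy improves once its tracking loss to a proximal target is small enough. We ask what *fraction* of the initial loss may remain if the learned policy is to keep a share $\alpha$ of the target's gain. We work with exact advantages, population losses and returns in $[0,1]$, uniformly over finite MDPs and horizons. For FIRL's three per-state targets and its practical losses, no positive fraction guarantees even $\alpha=0$. In general, the answer depends on the slope $\beta$ of the target ratio at small advantages. For fixed $\alpha\in[0,1)$ and large $\beta$, the best possible fraction is

$$\Big(\frac{1-\alpha}{e}\Big)^{\beta/2}e^{O(\beta^{2/3})}.$$

The impossibility half covers all targets and state-wise losses chosen independently of the initial distribution, provided that reversing a step costs at most a constant times as much as not taking it. The matching guarantee uses the KL loss and an admissible FIRL target whose normalization has a floor. It needs no coverage assumption and no relation between step size and discount.

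## 1 INTRODUCTION

Many policy optimization methods build a target from the advantages of the behavior policy and regress a parameterized policy onto it. AWR and MPO do so explicitly (Peng et al., 2019; Abdolmaleki et al., 2018), and the FIRL framework (Anonymous, 2027) puts PPO (Schulman et al., 2017) in the same form. The regression is rarely exact. Training lowers the loss to some fraction of its initial value, and one would like to know which fraction is enough. Two lines of work give partial answers.

The first uses *minorization*. For the expectation-maximization update (Dayan & Hinton, 1997), and for the linear target $(1+\beta A)\pi_0$ with the KL loss (Vaswani et al., 2022; Asad et al., 2025), every decrease of the loss is safe. With returns scaled to $[0,1]$, the latter guarantee requires $\beta\le1$, so an advantage of $0.01$ changes an action's probability by at most one percent. For other targets, lowering the KL loss can lower the return (Chan et al., 2022).

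The second bounds the *gap to the target*. Ao et al. (2026) use worst-case errors over states, and Russo (2026) uses an occupancy ratio. FIRL avoids coverage assumptions by restricting its step size to $\gamma(1+\epsilon^2)<1$. Its bound compares the square root of the loss with the target's gain, which is an expectation under the target's own state distribution. It leaves open whether any fixed reduction of the loss implies improvement.

We call the largest safe fraction the *tolerance* of a target–loss pair and prove four results about it.

- **Zero tolerance.** FIRL's three targets have tolerance zero with each of its practical losses. Weighted total variation (TV) and hinge losses have tolerance zero with *every* strictly improving target, when targets and weights are computed from the current state's action probabilities and values (Theorem 1).
- **A limit across targets and losses.** Under the two restrictions in the abstract, a target of slope $\beta$ tolerates at most $((1-\alpha)/e)^{\beta/2}e^{O(\beta^{2/3})}$, even if it is designed with full knowledge of the dynamics (Theorem 2).
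- **A pair that attains the limit.** A floored linear target with the KL loss matches this bound (Theorem 3).
- **The cost of exponential targets.** At $\alpha=0$, the fixed-temperature target of AWR and MPO with the KL loss has tolerance $e^{-2\beta+O(\log\beta)}$, roughly the fourth power of the optimum (Theorem 4).

## 2 PRELIMINARIES

**Markov decision processes.** States and actions are finite, and every policy reaches a terminal state at an almost surely finite time $T$. That state pays a reward $R\in[0,1]$, and $J(\pi)=\mathbb E^\pi[R]$. A discounted MDP with rewards in $[0,1]$ fits this form: after each action, stop with probability $1-\gamma$ and pay that action's reward. Then $J$ is $(1-\gamma)$ times the discounted return. A finite-horizon MDP with total reward in $[0,1]$ fits after time and accumulated reward are added to the state.

**Values and gains.** The behavior policy $\pi_0$ has full support. Its value, action-value and advantage functions are $V,Q,A$, and $\sigma^2(s)=\mathbb E_{\pi_0}[A^2]$. Subscripts on $\mathbb E$ denote expectations over one step from a state, and superscripts denote expectations over trajectories. A *target* $\pi^\star=\rho^\star\pi_0$ is a policy whose one-step gain $G(s)=\mathbb E_{\pi^\star}[A]$ is nonnegative everywhere. By the performance difference lemma (Kakade & Langford, 2002), its total gain is

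$$\Gamma:=J(\pi^\star)-J(\pi_0)=\mathbb E^{\pi^\star}\sum_{t<T}G(s_t).$$

**Tracking losses.** A state-wise loss $\ell(\pi;s)\ge0$ is finite at $\pi_0$ and vanishes when $\pi(\cdot|s)=\pi^\star(\cdot|s)$. The training loss is

$$\mathcal L(\pi)=\mathbb E^{\pi_0}\sum_{t<T}\ell(\pi;s_t).$$

In the discounted case this is FIRL's loss divided by $1-\gamma$. With $\rho=\pi/\pi_0$, the four *practical losses* are

- TV: $\mathbb E_{\pi_0}[w|\rho-\rho^\star|]$;
- hinge: $\mathbb E_{\pi_0}[w((\rho^\star-\rho)\operatorname{sign}A)_+]$;
- MSE: $\mathbb E_{\pi_0}[w(\rho-\rho^\star)^2/\rho^\star]$;
- KL: $\mathrm{KL}(\pi^\star(\cdot|s)\,\|\,\pi(\cdot|s))$.

The weights $w(s,a)\ge0$ do not depend on $\pi$. Examples are $1$, $|A|$, and $|A|$ plus an offset.

## 3 THE TOLERANCE OF A TARGET–LOSS PAIR

### 3.1 Overview

A *design* assigns a target and a loss to each MDP and behavior policy. It may use the transitions and rewards in any way, but not the initial distribution.

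**Definition 1** (Tolerance). *For $\alpha\in[0,1)$, the tolerance $\tau_\alpha$ of a design is the supremum of those $\tau>0$ for which*

$$\mathcal L(\pi)\le\tau\,\mathcal L(\pi_0)\quad\Longrightarrow\quad J(\pi)-J(\pi_0)\ge\alpha\Gamma\tag{1}$$

*holds for all MDPs, initial distributions, $\pi_0$ and $\pi$. It is zero if there is no such $\tau$.*

A *coin state of size $h>0$* has two actions $\pm$, equally likely under $\pi_0$, with advantages $\pm h$. A policy has *tilt* $y$ there if it plays $\pm$ with probabilities $(1\pm y)/2$.

**Definition 2** (Speed and regularity). *Let $\underline u(h)$ be the infimum of the target's tilt over all coin states of size $h$ in all instances. The* speed *of the design is $\liminf_{h\to0}\underline u(h)/h$. The design is* $\Lambda$-regular *if, at every coin state with target tilt $u>0$, every policy with tilt $|y|\le\min\{u,1/2\}$ there satisfies $\ell(\pi;s)\le\Lambda\,\ell(\pi_0;s)$.*

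The target $\pi^\star\propto\pi_0e^{\beta A}$ has speed $\beta$. FIRL's sign target, its clipped-linear target, and its exponential target with the prescribed temperature all have a positive tilt independent of $h$. Their speed is infinite.

At a coin state, the TV, hinge and MSE losses are multiples of $|y-u|$, $(u-y)_+$ and $(y-u)^2$. The KL loss is at least $u^2/2$ at $y=0$, and at most $(u-y)^2/(1-y^2)$ at $y$. Hence every nonnegative combination of practical losses is $11$-regular, whatever the weights.

### 3.2 Pairs with zero tolerance

Call a design *local* if its target and weights at $s$ depend only on $\pi_0(\cdot|s)$ and $Q(s,\cdot)$.

**Theorem 1** (Zero tolerance). *Consider a local design with $G>0$ at every coin state. Suppose that either*

*(a) the loss is a nonnegative combination of weighted TV and hinge losses, or*

*(b) the loss is a nonnegative combination of practical losses and the speed is infinite.*

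*Then $\tau_0=0$, even if (1) is required only of discounted MDPs with one fixed $\gamma\in(0,1)$.*

The proof is in Appendix A.1. Part (b) applies to FIRL's three targets, including when $\gamma(1+\epsilon^2)<1$. Part (a) concerns the two losses that FIRL singles out for their tight certificates. At states with small advantages, such a loss either takes up too much of $\mathcal L(\pi_0)$ or charges too little for large moves. No choice of weights avoids both failures.

### 3.3 A limit for all regular designs

Write $x_\alpha=1+\log\frac1{1-\alpha}$, so that $e^{-\beta x_\alpha/2}=((1-\alpha)/e)^{\beta/2}$. Below, $c_\alpha$ and $\beta_\alpha$ are sufficiently large constants that depend only on $\alpha$, and $c>0$ is an absolute constant.

**Theorem 2** (Limit on tolerance). *Let $\alpha\in[0,1)$ and $\beta\ge\beta_\alpha$. Every $\Lambda$-regular design of speed at least $\beta$ has*

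$$\tau_\alpha\le\Lambda\exp\big(-\tfrac\beta2x_\alpha+c_\alpha\beta^{2/3}\big).$$

The proof is in Appendix A.2. To see where the exponent comes from, note that a tilt of $\beta h$ gains $\beta h^2$ and adds about $\beta^2h^2/2$ to the log-likelihood ratio against $\pi_0$. Each unit of accumulated gain therefore shrinks a trajectory's relative weight in the training loss by $e^{-\beta/2}$. Random transitions can force a share $1-\alpha$ of the target's trajectories to accumulate gain $x_\alpha$ before they succeed. A policy can fail on these trajectories at almost no cost in loss.

### 3.4 A design that attains the limit

For $\beta\ge1$ and $\epsilon\in(0,1]$, let $A^-(s)=-\min_aA(s,a)$ and define the *floored target*

$$\rho^\star=1+\beta_sA,\qquad\frac1{\beta_s}=\max\Big\{\frac{\sigma(s)}\epsilon,\ \frac1\beta+A^-(s)\Big\}.\tag{2}$$

The direction $g=\beta_sA/\epsilon$ is the standardized advantage with a floor under its denominator. It is centered and aligned with $A$, and it satisfies $\mathbb E_{\pi_0}g^2\le1$ and $1+\epsilon g>0$. It is therefore admissible in FIRL's sense. Its speed is $\beta$; indeed $\beta_s\to\beta$ whenever $\max_a|A(s,a)|\to0$.

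**Theorem 3** (Matching guarantee). *Use the target (2) and the KL loss. For $\alpha\in[0,1)$, $\beta\ge\beta_\alpha$ and every policy $\pi$,*

$$J(\pi)-J(\pi_0)\ \ge\ (\alpha+\beta^{-1/3})\,\Gamma-\epsilon^{-1}\exp\big(\tfrac\beta2x_\alpha+c_\alpha\beta^{2/3}\big)\,\mathcal L(\pi),\tag{3}$$

*and $\tau_\alpha\ge\epsilon\exp(-\frac\beta2x_\alpha-c_\alpha\beta^{2/3})$. Moreover, $\tau_0\ge c\,\epsilon\,\beta^{-5}e^{-\beta/2}$ for every $\beta\ge1$.*

The proof is in Appendix A.3. Together, Theorems 2 and 3 give a speed limit for fixed $\alpha$ and $\Lambda\ge11$. As the remaining fraction $\tau$ tends to zero, the largest speed at which a $\Lambda$-regular design can satisfy (1) is

$$(2+o(1))\,\frac{\log(1/\tau)}{1+\log\frac1{1-\alpha}}.$$

**Theorem 4** (Exponential target). *The target $\pi^\star\propto\pi_0e^{\beta A}$ with the KL loss has $\tau_0=\exp(-2\beta+O(\log\beta))$ as $\beta\to\infty$.*

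The proof is in Appendix A.4.

**Comparison with existing bounds.** Minorization gives $\tau_0\ge1$ for $\beta\le1$ in discounted MDPs (Vaswani et al., 2022). Theorem 3 gives a positive tolerance at every larger finite speed. Compared with FIRL's Corollary 1, inequality (3) concerns one particular target and gives up part of its gain. In exchange, it is linear in the loss per episode, its coefficient does not involve the horizon, and it allows $\gamma(1+\epsilon^2)\ge1$.

The closest result on distribution shift is due to Liu (2026). In our units, it states that a path event of probability $p$ under the KL-regularized optimal policy has reference probability at least $e^{-2.75\beta}p^{1+6\beta}$. Our Lemma 3(ii) is a power law of this kind for a one-step target. Its constants are matched by Theorem 2, and it is proportional to $\Gamma$, which is what allows (1) to hold for arbitrarily small gains. Our use of Hellinger distance with variance bounds and stopping times follows the analysis of behavior cloning by Foster et al. (2024), where the data come from the policy being imitated.

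## 4 AN EXAMPLE WITH AN EXACT MINIMIZER

The harm in Theorem 1 can be small, and the harmful policy is chosen adversarially. At long horizons, an exact loss minimizer can lose nearly all of the return.

**Proposition 1.** *Fix $\epsilon\in(0,1/2]$. For arbitrarily large $H$ there is a deterministic two-action MDP of horizon $H$, with uniform $\pi_0$ and $J(\pi_0)=1/2$, in which the sign and clipped-linear targets coincide and have return at least $1-e^{-c\epsilon^2H}$. The minimizer $\hat\pi$ of the $|A|$-weighted TV or hinge loss over state-independent policies satisfies*

$$|\hat\pi/\pi_0-1|\le\epsilon,\qquad\mathcal L(\hat\pi)\le e^{-c\epsilon^2H}\mathcal L(\pi_0),\qquad J(\hat\pi)\le e^{-c\epsilon^2H}.$$

These pairs include PPO and FIRL's two proposed instances. All advantages in the example have the same magnitude, so normalizing over the whole behavior distribution gives the same target. The proof is at the end of Appendix A.2.

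## 5 CONCLUSION

A fixed reduction of a tracking loss can certify improvement at any finite speed, uniformly over horizons. For regular designs the required reduction is exponential in the speed, and we have determined the optimal exponent. Scale-free targets admit no such certificate with the practical losses, while a floor in the normalization and the KL loss attain the optimum.

**Limitations and future work.** We do not model sampling or critic error. Tolerance is a worst case, and the instances of Theorem 2 have horizons that grow with $\beta$. Speed describes a target only at small advantages. Designs that depend on the initial distribution, such as batch normalization or occupancy-ratio weighting, fall outside Theorems 1 and 2. None of our results contradicts FIRL's inequalities, which concern the absolute size of the loss. The true order of the $O(\beta^{2/3})$ term remains open.

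## A APPENDIX

### A.1 Proof of Theorem 1

Let $b=(1-\gamma)/2$. We build discounted MDPs from two kinds of state:

- a sink with one action and reward $1/2$;
- states with two equally likely actions and rewards $\frac12\pm\frac h{1-\gamma}$, where $0<h\le b$.

However they are connected, all states have value $1/2$. A state of the second kind is thus a coin state with $Q=\frac12\pm h$. By locality, its target tilt $u_h>0$ and its loss $\ell_h(y)$ at tilt $y$ do not depend on the rest of the MDP. Transitions not specified below lead to the sink.

Suppose that (1) holds with $\alpha=0$ and some $\tau>0$. The forms of the losses give $\ell_b(-\frac12)<\infty$. They also show that $\ell_b(0)=0$ would force $\ell_b\equiv0$, in which case a negative tilt at a single state would violate (1). Hence $\ell_b(0)>0$.

*Step 1 (small states have small initial loss).* Start at a state of size $h$ or at one of size $b$, with probabilities proportional to $1$ and $4hu_h/b$. Let $\pi$ follow the target at the first and use tilt $-\frac12$ at the second. Then $J(\pi)-J(\pi_0)$ is a positive multiple of $hu_h-2hu_h<0$. So (1) requires $\mathcal L(\pi)>\tau\mathcal L(\pi_0)$, which gives

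$$\ell_h(0)\le C_0\,hu_h,\qquad C_0:=\frac{4\ell_b(-1/2)}{b\tau}.$$

*Step 2 (large moves at small states are cheap).* In case (a), $\ell_h(\frac12)\le\ell_h(0)/u_h\le C_0h$. In case (b), $\ell_h(\frac12)\le3\ell_h(0)/u_h^2\le3C_0h/u_h$. For the KL term, this uses that its value is at most $\log4$ at tilt $\frac12$ and at least $u_h^2/2$ at tilt $0$. In both cases $\ell_h(\frac12)\to0$ as $h\to0$.

*Step 3 (cheap moves reach a rare state).* Form a chain of $m$ states of size $h$ in which action $+$ advances, and end it with a state of size $b$. Start at the head of the chain or at a separate state of size $b$, with probabilities proportional to $1$ and $q=\frac14(3\gamma/4)^m$. Let $\pi$ use tilt $\frac12$ along the chain, tilt $-\frac12$ at its end, and the target at the separate state.

Up to a positive factor, $J(\pi)-J(\pi_0)$ is at most $mh/2-2qb+qb$. Also,

$$\frac{\mathcal L(\pi)}{\mathcal L(\pi_0)}\le\frac{m\,\ell_h(1/2)}{q\,\ell_b(0)}+4\Big(\frac23\Big)^m\frac{\ell_b(-1/2)}{\ell_b(0)}.$$

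Choose $m$ large and then $h$ small. The ratio is then below $\tau$ while the return decreases, contradicting (1). ∎

### A.2 Proofs of Theorem 2 and Proposition 1

Constants in this section may depend on $\alpha$, and $\beta$ is large. Put $\beta'=\beta-1$, $\kappa=1/\lceil\beta^{1/3}\rceil$ and $p=\kappa/(1-\kappa)$. Choose $h\le1/(2\beta)$ such that $\kappa/h$ is an integer and $\underline u(h)\ge\beta'h$. Let $m\ge0$ be the largest integer with $(1-p)^m\ge1-\alpha$, and set

$$x=1+m\kappa,\qquad n=\lceil x/(\beta'h^2)\rceil.$$

Then $x=x_\alpha+O(\kappa)$ and $nh^2=x/\beta+O(\beta^{-2})$.

*Step 1 (the MDP).* A position starts at $\kappa$ and evolves as follows.

- Action $\pm$ moves the position by $\pm h$.
- On each of the first $m$ occasions that a move lands on $2\kappa$, a lottery is held within the same transition. With probability $p$ it is won, and the position becomes $1$. Otherwise the position becomes $\kappa$.
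- A permanent flag is raised if the position reaches $1-\kappa$ by time $n$.
- The episode ends at position $0$ or $1$, or at time $2n$. The reward is the final position.

The state records the time, position, lottery count and flag. Since $p+(1-p)\kappa=2\kappa$, the position is a martingale under the uniform policy $\pi_0$. So $V$ equals the position, and every nonterminal state is a coin state of size $h$.

Apply the design to the disjoint union of two copies of this MDP. Let $\bar s$ maximize $\mathbb E^{\pi_0}[\sum_{t<T}\ell(\pi_0;s_t)\mid s_0=s]$ over both copies, and call the maximum $\bar L$. Call the copy that does not contain $\bar s$ the *main copy*. Let $\pi$ use tilt $-\beta'h$ at flagged states of the main copy and equal $\pi^\star$ everywhere else. In Steps 2 and 3, episodes begin at the start of the main copy.

*Step 2 (returns).* Let $Z_t$ be $h$ times the sum of the action signs before time $t\wedge T$. Under a policy with tilts $y(s)$, the process $M_t=Z_t-h\sum_{i<t\wedge T}y(s_i)$ is a martingale. Each increment lies, conditionally, in an interval of length $2h$. The maximal Azuma–Hoeffding inequality gives

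$$\mathbb P\Big(\max_{t\le j}M_t\ge z\Big)\le\exp\Big(-\frac{z^2}{2jh^2}\Big),\tag{4}$$

and likewise for $-M$. So the event $E=\{\max_{t\le2n}|M_t|<\kappa/2\}$ fails with probability at most

$$\zeta:=2e^{-\kappa^2/(16nh^2)}=e^{-\Omega(\beta^{1/3})}.$$

Under $\pi^\star$, on $E$, we have $Z_t-Z_r>(t-r)\beta'h^2-\kappa$ for $r\le t\le T$. The position therefore never falls from $\kappa$ to $0$. If the episode were still running at time $n$, the position would be at least $\kappa+Z_n-m\kappa>x-m\kappa=1$, which is impossible. So it reaches $1$ by time $n$, and $J(\pi^\star)\ge1-\zeta$.

Under $\pi$, on $E$, the same argument shows that either a lottery is won or the flag is raised at some time $r\le n$. In the second case no lotteries remain. The position at time $t\in[r,T]$ is then below $1-(t-r)\beta'h^2$, so it reaches $0$ by time $r+n$.

Some lottery is won with probability at most $1-(1-p)^m\le\alpha$. Hence $J(\pi)\le\alpha+\zeta$. As $J(\pi_0)=\kappa$,

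$$J(\pi)-J(\pi_0)-\alpha\Gamma\le2\zeta-(1-\alpha)\kappa.\tag{5}$$

*Step 3 (the flag is rare in the data).* When the flag is raised, $Z_t=x-2\kappa$. Under $\pi_0$ we have $Z=M$, so by (4) the flag has probability at most

$$\varphi:=\exp\Big(-\frac{(x-2\kappa)^2}{2nh^2}\Big)=\exp\big(-\tfrac\beta2x_\alpha+O(\beta^{2/3})\big).$$

*Step 4 (the initial distribution).* Start at $\bar s$ with probability $1/\beta$, and otherwise at the start of the main copy. This choice does not affect the design. We have $\mathcal L(\pi_0)\ge\bar L/\beta$. The policy $\pi$ incurs loss only after the flag in the main copy, so regularity and the Markov property give

$$\mathcal L(\pi)\le\Lambda\varphi\bar L\le\beta\Lambda\varphi\,\mathcal L(\pi_0).$$

By (5), the quantity $J(\pi)-J(\pi_0)-\alpha\Gamma$ is now at most $\frac1\beta+(1-\frac1\beta)(2\zeta-(1-\alpha)\kappa)$, which is negative for large $\beta$. Thus $\tau_\alpha\le\beta\Lambda\varphi$. ∎

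*Proof of Proposition 1.* Use one copy of the MDP with $m=0$, $\kappa=1/4$, initial position $1/2$, $1/(4h)$ a large integer, and $n=\lceil1/(\epsilon h)\rceil$. Then $H=2n$ and $nh^2\le4/(\epsilon^2n)$. Both targets have tilt $\epsilon$. Let $\pi$ reverse this tilt after the flag. Step 2, with $\epsilon$ in place of $\beta'h$, gives $J(\pi^\star)\ge1-\zeta$ and $J(\pi)\le\zeta$. By (4), the flag has $\pi_0$-probability at most $\varphi=e^{-1/(32nh^2)}$.

Now exchange the names of the two actions at flagged states, so that $\pi$ becomes state-independent. Let $N_0\ge1$ and $N_1\in(0,2n\varphi]$ be the expected numbers of unflagged and flagged steps under $\pi_0$. The policy that always plays the action named $+$ with probability $(1+\theta)/2$ has TV and hinge losses

$$h\big(N_0|\epsilon-\theta|+N_1|\epsilon+\theta|\big)\quad\text{and}\quad h\big(N_0(\epsilon-\theta)_++N_1(\epsilon+\theta)_+\big).$$

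For large $n$ we have $N_1<N_0$, so both have the unique minimizer $\theta=\epsilon$, which is $\pi$. The remaining fraction of the loss is $2N_1/(N_0+N_1)\le4n\varphi$. For large $H$, both this and $\zeta$ are at most $e^{-c\epsilon^2H}$. ∎

### A.3 Proof of Theorem 3

Here $\ell$ is the KL loss and $k(s)=\ell(\pi_0;s)$. We first consider any target for which there are constants $B>0$, $C\ge2$ and $D$ such that, at all states,

$$k\le BG,\qquad\mathbb E_{\pi^\star}[A^2]\le CG,\qquad\mathbb E^{\pi_0}\Big[\sum_{t<T}k(s_t)\,\Big|\,s_0=s\Big]\le D.\tag{6}$$

The chain rule gives $\mathrm{KL}(\mathbb P^{\pi^\star}\|\mathbb P^{\pi_0})\le B\Gamma$. Let

$$W_t=\prod_{i<t}\rho^\star(a_i|s_i),\qquad p_N=\mathbb P^{\pi^\star}\Big(\max_{t\le T}W_t>N\Big).$$

We use the standard inequality $\mathsf H^2(P,P'):=\sum(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P'\|P)$. For every event $F$, it gives

$$\sqrt{P(F)}\le\sqrt{P'(F)}+\sqrt{\mathrm{KL}(P'\|P)}.\tag{7}$$

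In particular, $P'(F)\le P(F)/4$ implies $P(F)\le4\,\mathrm{KL}(P'\|P)$.

**Lemma 1** (Transfer). *For $N\ge1$, $\delta\in(0,\frac12]$ and every $\pi$,*

$$J(\pi)-J(\pi_0)\ge(1-2\delta)\Gamma-(1+\delta)p_N-\frac{14CN}\delta\mathcal L(\pi).$$

*Proof. Step 1 (a potential).* Let $U=V_{\pi^\star}-V\in[0,1]$. It vanishes at terminal states and satisfies $\mathbb E_{\pi^\star}[U(s')]=U(s)-G(s)$, where $s'$ is the next state. Put

$$f(u)=(1-2\delta)u+\tfrac\delta2u^2,\qquad\Psi=V+f(U).$$

On $[0,1]$ we have $0\le f'\le1-\delta$. So $V\le\Psi\le V_{\pi^\star}$, and $\Psi=R$ at termination.

Fix $s$. Let $\Delta(a)=\mathbb E[\Psi(s')\mid s,a]-\Psi(s)\in[-1,1]$ and $\omega=\mathbb E_{\pi^\star}[(U(s')-U(s))^2]$. Since $f$ is quadratic,

$$\mathbb E_{\pi^\star}\Delta=G-f'(U)G+\tfrac\delta2\omega\ge\delta(G+\omega/2).$$

Also $\Delta(a)=A(s,a)+\mathbb E[f(U(s'))-f(U(s))\mid s,a]$, and $f$ is $1$-Lipschitz. By (6) and $C\ge2$,

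$$\mathbb E_{\pi^\star}\Delta^2\le2CG+2\omega\le\frac{2C}\delta\,\mathbb E_{\pi^\star}\Delta.$$

Write $\pi-\pi^\star=2\sqrt{\pi^\star}(\sqrt\pi-\sqrt{\pi^\star})+(\sqrt\pi-\sqrt{\pi^\star})^2$ and $\mathsf H=\mathsf H(\pi(\cdot|s),\pi^\star(\cdot|s))$. Cauchy–Schwarz and completing the square give

$$\mathbb E_\pi\Delta\ge\mathbb E_{\pi^\star}\Delta-2\mathsf H\sqrt{\tfrac{2C}\delta\mathbb E_{\pi^\star}\Delta}-\mathsf H^2\ge-\Big(\frac{2C}\delta+1\Big)\mathsf H^2\ge-\frac{3C}\delta\ell(\pi;s).\tag{8}$$

*Step 2 (stopping).* Let $W'_t$ be the likelihood ratio of $\pi$ against $\pi_0$. Let $\nu$ be the first time at which $W_t>N$, or $W_t'>4W_t$, or $t=T$. Put $F_1=\{W_\nu>N\}$, $F_2=\{W'_\nu>4W_\nu\}$ and $\lambda=N\mathcal L(\pi)$.

Before time $\nu$ we have $W'_t\le4N$, so $\mathbb E^\pi\sum_{t<\nu}\ell(\pi;s_t)\le4\lambda$. Moreover, $R\ge\Psi(s_\nu)-\mathbf 1_{F_1\cup F_2}$ and $\mathbb E\Psi(s_0)\ge J(\pi_0)+(1-2\delta)\Gamma$. Summing (8) up to $\nu$ yields

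$$J(\pi)\ge J(\pi_0)+(1-2\delta)\Gamma-\frac{12C}\delta\lambda-\mathbb P^\pi(F_1)-\mathbb P^\pi(F_2).$$

*Step 3 (the stopping events).* Before time $\nu$ we also have $W_t\le N$. For trajectories stopped at $\nu$, the chain rule therefore gives

$$\mathrm{KL}(\mathbb P^{\pi^\star}\|\mathbb P^\pi)=\mathbb E^{\pi^\star}\sum_{t<\nu}\ell(\pi;s_t)\le\lambda.$$

By (7), $\mathbb P^\pi(F_1)\le(1+\delta)p_N+(1+1/\delta)\lambda$. Since $\mathbb P^{\pi^\star}(F_2)\le\mathbb P^\pi(F_2)/4$, we also get $\mathbb P^\pi(F_2)\le4\lambda$. The lemma follows from $5+1/\delta\le2C/\delta$. □

**Lemma 2** (Initial loss). $\mathcal L(\pi_0)\le4(1+D)B\Gamma$.

*Proof.* Let $\nu$ be the first time at which $W_t<1/4$ or $t=T$, and let $F=\{W_\nu<1/4\}$. The expected loss before $\nu$ is at most $4\,\mathbb E^{\pi^\star}\sum_{t<T}k(s_t)\le4B\Gamma$. The expected loss from $\nu$ on is at most $D\,\mathbb P^{\pi_0}(F)$. Since $\mathbb P^{\pi^\star}(F)\le\mathbb P^{\pi_0}(F)/4$, inequality (7) gives $\mathbb P^{\pi_0}(F)\le4B\Gamma$. □

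Suppose that $N$ and $\delta$ satisfy, in every instance,

$$(1-2\delta)\Gamma-(1+\delta)p_N\ge(\alpha+\delta)\Gamma.\tag{9}$$

Then Lemmas 1 and 2 give

$$\tau_\alpha\ge\frac{\delta^2}{56\,BC(1+D)N}.\tag{10}$$

**Constants for the floored target.** Here $G=\beta_s\sigma^2$, $\beta_s\le\beta$, and $\rho^\star\ge1-\beta_sA^-\ge\beta_s/\beta$. The function $\rho\log\rho-\rho+1$ therefore has second derivative at most $\beta/\beta_s$ between $1$ and $\rho^\star$. Taylor's theorem gives

$$k\le\frac\beta{2\beta_s}\,\beta_s^2\sigma^2=\frac\beta2G.$$

Next, $|A|\le1$ gives $\mathbb E_{\pi^\star}A^2\le(1+\beta_s)\sigma^2=(1+1/\beta_s)G\le3G/\epsilon$.

Finally, $V(s_t)$ is a martingale under $\pi_0$, and its increment has conditional mean $A(s_t,a_t)$ given the action. From any initial state, therefore,

$$\mathbb E^{\pi_0}\sum_{t<T}\sigma^2(s_t)\le\operatorname{Var}(R)\le\tfrac14.\tag{11}$$

As $k\le\beta^2\sigma^2/2$, condition (6) holds with $B=\beta/2$, $C=3/\epsilon$ and $D=\beta^2/8$.

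Part (i) of the next lemma is a maximal form of the KL-to-coverage inequality of Chen et al. (2025). The tail bound on $S$ in part (ii) is the classical argument for increasing processes with bounded potential (see Garsia, 1973).

**Lemma 3** (Tails). *(i) Under (6), $p_N\le B\Gamma/(\log N-1)$ for $N>e$.*

*(ii) For the floored target, if $\log N=\frac\beta2x+z$ with $x\ge1$ and $z>0$, then $p_N\le(e^{1-x}+\beta/z^2)\Gamma$.*

*Proof.* (i) Stopping when $W_t$ first exceeds $N$ shows that this event has $\pi_0$-probability at most $p_N/N$. By data processing,

$$B\Gamma\ge p_N\log N+(1-p_N)\log(1-p_N)\ge p_N(\log N-1).$$

(ii) Work under $\pi^\star$. Let $S=\sum_{t<T}G(s_t)$ and $\mu(r)=\mathbb E(S-r)_+$, so that $\mu(0)=\Gamma$. On $\{S>r\}$, let $\nu$ be the first $t$ with $\sum_{i\le t}G(s_i)>r$. Then $S-r\le\sum_{\nu\le i<T}G(s_i)$, and this sum has conditional mean $U(s_\nu)\le1$. Hence $\mu(r)\le\mathbb P(S>r)=-\mu'(r)$ for almost every $r\ge0$. It follows that $\mu(r)\le e^{-r}\Gamma$, and

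$$\mathbb P(S\ge x)\le\mu(x-1)\le e^{1-x}\Gamma.$$

The process $M_t=\log W_t-\sum_{i<t}k(s_i)$ is a martingale, and $\log W_t\le\frac\beta2S+M_t$. Since $\rho\log^2\rho\le(\rho-1)^2$, the conditional variance of its increment at $s$ is at most $\beta_s^2\sigma^2\le\beta G$. Kolmogorov's maximal inequality gives $\mathbb P(\max_tM_t>z)\le\beta\Gamma/z^2$. A union bound finishes the proof. □

*Proof of Theorem 3.* Take $\delta=\beta^{-1/3}$ and $z=\beta^{2/3}$. For large $\beta$, define $x\ge1$ by $e^{1-x}=1-\alpha-5\delta$, and put $\log N=\frac\beta2x+z$. Then $x=x_\alpha+O(\delta)$, so $\log N=\frac\beta2x_\alpha+O(\beta^{2/3})$. Lemma 3(ii) gives $p_N\le(1-\alpha-4\delta)\Gamma$, which implies (9). Lemma 1 now gives (3), and (10) gives the bound on $\tau_\alpha$.

For the last claim, take $\log N=B+2$ and $\delta=1/(4B+4)$. Lemma 3(i) gives $p_N\le(1-4\delta)\Gamma$, so (9) holds with $\alpha=0$. For any target satisfying (6) in all instances, (10) becomes

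$$\tau_0\ge\frac{e^{-B-2}}{896\,C(1+D)(B+1)^3}.\tag{12}$$

Substituting the constants of the floored target completes the proof. ∎

### A.4 Proof of Theorem 4

*Guarantee.* Let $\beta\ge1$ and $\psi(t)=\log\mathbb E_{\pi_0}e^{tA}\ge0$. Then

$$G=\psi'(\beta)=\int_0^\beta\psi''(t)\,dt,\qquad k=\beta G-\psi(\beta)\le\beta G.$$

The range of $A(s,\cdot)$ has length at most one, so $|\psi'''|\le\psi''$. For $t\in[0,\beta]$ this gives $e^{t-\beta}\psi''(\beta)\le\psi''(t)\le e^t\sigma^2$. Integrating, $\psi''(\beta)/2\le G\le e^\beta\sigma^2$. Hence $\mathbb E_{\pi^\star}A^2=\psi''(\beta)+G^2\le3G$.

With (11), condition (6) holds for $B=\beta$, $C=3$ and $D=\beta e^\beta/4$. By (12), $\tau_0\ge c\,\beta^{-4}e^{-2\beta}$.

*Counterexample.* Let $\beta$ be large and $p=4\beta e^{2-\beta}$. There are three nonterminal states.

- At the initial state, an action of $\pi_0$-probability $p$ leads to $X$. The other action leads to $Y$.
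- At $X$, the two actions end the episode with rewards $1$ and $0$. Their $\pi_0$-probabilities are $1-1/\beta$ and $1/\beta$.
- At $Y$, an action of $\pi_0$-probability $p$ ends the episode with reward $1$. The other action ends it with reward $0$ with probability $(\beta-1)p/(1-p)$, and otherwise returns to $Y$.

Then $V(X)=1-1/\beta$ and $V(Y)=1/\beta$, so $J(\pi_0)\ge1/\beta$. The target's odds of moving to $X$ are at least $pe^{\beta-2}=4\beta$.

Let $\pi$ equal the target except at $X$, where it takes the rewarded action with probability $1/(4\beta)$. Then $J(\pi)\le1/(2\beta)<J(\pi_0)$ and $\mathcal L(\pi)\le p\log(4\beta)$.

At $Y$ the target takes the rare action with probability at least $3/4$, while $p\le1/4$. Pinsker's inequality gives $k(Y)\ge1/2$. Under $\pi_0$ the expected number of visits to $Y$ is $(1-p)/(\beta p)$, so $\mathcal L(\pi_0)\ge1/(4\beta p)$. Therefore

$$\tau_0\le4\beta p^2\log(4\beta)=e^{-2\beta+O(\log\beta)}.\qquad∎$$
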